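# Block Size Bounds for Semidefinite Relaxations of MAX-3-CUT and Other Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans and Williamson approximate MAX-3-CUT within 0.836008, and systems of difference equations and inequations mod 3 within 0.793733. They use a complex semidefinite program of order $n$, which they rewrite as a real one of order $2n$. We ask how far this order can be lowered when $N$ real semidefinite blocks and arbitrary auxiliary variables are allowed. We work in the usual model of extended formulations, in which only the objective depends on the instance.

For $n^3\le N\le 2^n$, and for every fixed integrality ratio strictly between the guarantee of a random assignment and that of Goemans and Williamson, we show that the least possible block order is $n/(\log N)^{\Theta(1)}$. In particular, a polynomial-size relaxation that beats a random assignment by a constant needs a block of order $n/\mathrm{polylog}\,n$. The lower bound also holds for MAX CUT.

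We also consider bounding the advantage over a random assignment, on all such systems, within a factor $1/\alpha$ of the complex program. For fixed $0<\alpha\le1$ and $n^3\le N\le 2^{o(n^{1/8})}$, the least possible block order is $(2\alpha+o(1))n$. In this sense the doubling in the passage from complex to real matrices cannot be avoided.

## 1 Introduction

The cost of solving a semidefinite program depends heavily on the order of its largest matrix. Many small semidefinite constraints are usually preferable to one large one, and blocks of order one or two give a linear or a second-order cone program. The relaxations behind many approximation algorithms, however, have a single matrix with a row for every variable.

The relaxation of Goemans and Williamson [9] is a good test of whether this is necessary. It applies to MAX 2-LIN-MOD-3, in which we are given weighted constraints $x_i-x_j\equiv c$ or $x_i-x_j\not\equiv c \pmod 3$ on $n$ variables and must satisfy as much weight as possible. MAX-3-CUT has only constraints $x_i\not\equiv x_j$, and MAX-3-DICUT has only constraints $x_j-x_i\equiv1$. The guarantee is $\rho>0.793733$ in general and $\phi>0.836008$ for inequations. Heilman [11] has shown that $\phi$ is optimal for MAX-3-CUT under the Unique Games Conjecture.

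The relaxation is also compact. Andersson, Engebretsen, and Håstad [1] had used a real matrix of order $3n$. Goemans and Williamson obtain the same bound from a Hermitian matrix of order $n$, and hence from a real matrix of order $2n$.

We determine how much further the order can be reduced. We allow any relaxation with $N$ real blocks of order at most $k$ whose feasible region does not depend on the instance, and we prove three results.

First, a ratio of $2/3+\epsilon$ for MAX-3-CUT, $1/3+\epsilon$ for MAX-3-DICUT, or $1/2+\epsilon$ for MAX CUT requires
$$k\ge n/(\log Nn)^{C(\epsilon)}.$$
The main tool is a switching lemma for functions whose values are positive semidefinite matrices.

Second, a power of the logarithm really can be saved. For $n^3\le N\le2^n$ we give an explicit relaxation whose value exceeds that of the complex program by an $O(\log(2n/k)/\log\log N)$ fraction of the total weight. For example, $n^3$ blocks of order $n/\log\log n$ give the ratios $\phi-o(1)$ and $\rho-o(1)$.

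Third, the saving disappears if accuracy is measured against the advantage over a random assignment. Suppose that $\log N=o(n^{1/8})$. To bound this advantage for MAX 2-LIN-MOD-3 within a factor $1/\alpha$ of the complex program, one needs $k\ge(2\alpha-o(1))n$, and the constant $2\alpha$ is sharp. For MAX-3-CUT alone, order $n$ suffices with $\alpha=1$ [8, 9].

The closest earlier result to the first is due to Kothari, Meka, and Raghavendra [14], who built on Chan, Lee, Raghavendra, and Steurer [4]. They treat $k=1$, and show that linear programs need size $2^{n^{\Omega(1)}}$ to beat $1/2$ for MAX CUT by a constant. Approximating a block by a polyhedral cone in the usual way costs exponentially many inequalities in $k$, so that route reaches only blocks whose order is a small power of $n$. Lower bounds on the total size of semidefinite relaxations [13, 15] concern ratios that the basic relaxation does not achieve.

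Fawzi and Parrilo [7] bound the number of blocks of fixed order in an exact formulation of the cut polytope. Song and Parrilo [20], extending Fawzi [6], show that approximating the semidefinite cone within a constant factor takes $\exp(\Omega(\min\{\sqrt n,n/k\}))$ blocks. Their theorem does not bound integrality ratios, and it gives only a constant when $k$ is proportional to $n$. Lee, Wei, and de Wolf [16] separate exact real and complex semidefinite factorizations by a factor of $\sqrt2$. Our third result concerns approximate formulations with many blocks.

Section 2 collects notation and tools, and Section 3 defines the model and states the theorems. The three results are proved in Sections 4, 5, and 6. Section 7 discusses what remains open.

## 2 Preliminaries

We write $S_k^+$ for the cone of real positive semidefinite $k\times k$ matrices, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The principal submatrix of $Y$ on a set $T$ is $Y[T]$. A Hermitian matrix $Y$ is positive semidefinite exactly when the real matrix
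$$\mathcal T(Y)=\begin{pmatrix}\operatorname{Re}Y&-\operatorname{Im}Y\\ \operatorname{Im}Y&\operatorname{Re}Y\end{pmatrix}$$
is. We put $\omega=e^{2\pi i/3}$ and $R_3=\{1,\omega,\omega^2\}$. Logarithms are to base 2.

Expectations over $\mathbb Z_q^n$ are uniform. With $\zeta=e^{2\pi i/q}$, the characters are $\chi_S(x)=\zeta^{S\cdot x}$ for $S\in\mathbb Z_q^n$. For a function $F$ and a set $T\subseteq[n]$, let $F_T$ be the part of the Fourier expansion of $F$ with $\operatorname{supp}S=T$. If $F$ takes real symmetric values, so does $F_T$. Averaging $F$ over the variables outside $U$ gives $\sum_{T\subseteq U}F_T$. The *degree* of $F$ is the largest $|T|$ with $F_T\ne0$.

We use three known inequalities.

*Hypercontractivity* [18, Chapter 10]. For real $f$ on $\mathbb Z_q^n$ and $p\ge2$,
$$\sum_{|T|=j}E f_T^2\le(qp)^j\,\|f\|_{p/(p-1)}^2. \tag{1}$$

*The matrix Khintchine inequality* [17, Section 7]. Let $H_i$ be symmetric $k\times k$ matrices, and let $\xi_i\in[-1,1]$ be independent with mean zero. For integers $p\ge1$,
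$$E\Big\|\sum_i\xi_iH_i\Big\|^{2p}\le k\Big(2p\Big\|\sum_iH_i^2\Big\|\Big)^p. \tag{2}$$

*The Cotlar–Stein lemma* [12, Lemma 18.6.5]. For Hermitian matrices $C_1,\dots,C_h$,
$$\Big\|\sum_aC_a\Big\|\le\max_a\sum_b\|C_aC_b\|^{1/2}. \tag{3}$$

We also note a consequence of Hölder's inequality. If $0\le a\le H\cdot Ea$ and $g\ge0$, then
$$E[ag]\le Ea\cdot(H\cdot Eg^{2p})^{1/2p}. \tag{4}$$

A *Sherali–Adams solution of level $D$* on $\mathbb Z_q^m$ is a consistent family of distributions on the assignments to sets of at most $D$ variables. It defines a linear functional $\tilde E$ on functions of degree at most $D$. We extend $\tilde E$ by zero on the remaining characters and apply it to matrices entrywise. Thus $|\tilde E\chi_S|\le1$ for all $S$. Also $\tilde EF\succeq0$ whenever $F\succeq0$ pointwise and $F$ depends on at most $D$ variables.

## 3 Relaxations with Small Blocks

We scale the weights of an instance $\mathcal I$ to sum to one. The weight satisfied by $x$ is $\mathrm{val}_{\mathcal I}(x)$. Its maximum is $\mathrm{OPT}(\mathcal I)$ and its mean is $\mathrm{RAND}(\mathcal I)$.

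The relaxation of [9] represents $x$ by $Y=yy^*$, where $y_i=\omega^{x_i}$. Its variable is a Hermitian matrix $Y\succeq0$ subject to
$$Y_{ii}=1,\qquad \operatorname{Re}(\omega^cY_{ij})\ge-\tfrac12\quad(i<j,\ c=0,1,2). \tag{5}$$
Per unit of weight, the equation $x_i-x_j\equiv c$ contributes $\frac13+\frac23\operatorname{Re}(\omega^{-c}Y_{ij})$ to the objective. The inequation contributes one minus this. The objective at $Y=I$ is $\mathrm{RAND}(\mathcal I)\ge1/3$, and we call the optimum $\mathrm{CSDP}(\mathcal I)$. It is proved in [9] that $\mathrm{OPT}\ge\rho\cdot\mathrm{CSDP}$, and that $\mathrm{OPT}\ge\phi\cdot\mathrm{CSDP}$ when there are only inequations.

Our model is that of [4, 15], with the block structure recorded. An *$(N,k)$-relaxation* $\mathcal R$ of a problem on $n$ variables consists of:

- an affine section $Q$ of a product of at most $N$ real semidefinite cones, each of order at most $k$;
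- a point $A(x)=(A_1(x),\dots,A_N(x))\in Q$ for every assignment $x$;
- for every instance $\mathcal I$, an affine function $f_{\mathcal I}$ with $f_{\mathcal I}(A(x))=\mathrm{val}_{\mathcal I}(x)$ for all $x$.

Linear inequalities count as blocks of order one, and linear equations are free. The value of the relaxation is $\mathcal R(\mathcal I)=\sup_Qf_{\mathcal I}$, and its *ratio* is $\inf_{\mathcal I}\mathrm{OPT}(\mathcal I)/\mathcal R(\mathcal I)$.

**Theorem 1** *For every $\epsilon>0$ there is a $C$ such that the following holds for large $n$. If an $(N,k)$-relaxation has ratio at least $2/3+\epsilon$ for MAX-3-CUT, $1/3+\epsilon$ for MAX-3-DICUT, or $1/2+\epsilon$ for MAX CUT, then $k\ge n/(\log Nn)^C$.*

**Theorem 2** *There is an absolute constant $C$ with the following property. For large $n$, $n^3\le N\le2^n$, and $1\le k\le n$, some $(N,k)$-relaxation of MAX 2-LIN-MOD-3 satisfies*
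$$\mathcal R(\mathcal I)\le\mathrm{CSDP}(\mathcal I)+C\,\frac{\log(2n/k)}{\log\log N}\qquad\text{for all }\mathcal I.$$

**Corollary 3** *Fix $r\in(2/3,\phi)$ for MAX-3-CUT, or $r\in(1/3,\rho)$ for MAX-3-DICUT or MAX 2-LIN-MOD-3. There are $c,C>0$, depending on $r$, such that for large $n$ and $n^3\le N\le2^n$, the least $k$ for which an $(N,k)$-relaxation has ratio at least $r$ lies between $n/(\log N)^C$ and $n/(\log N)^c$.*

**Proof:** The lower bound is Theorem 1. For the upper bound, take $k=\lfloor n/(\log N)^c\rfloor$ in Theorem 2 with $c$ small, and use $\mathrm{CSDP}\ge1/3$. △

For $0<\alpha\le1$, we call a relaxation of MAX 2-LIN-MOD-3 *$\alpha$-faithful* if
$$\mathcal R(\mathcal I)-\mathrm{RAND}(\mathcal I)\le\frac1\alpha\big(\mathrm{CSDP}(\mathcal I)-\mathrm{RAND}(\mathcal I)\big)\qquad\text{for all }\mathcal I.$$

**Theorem 4** *Every $\alpha$-faithful $(N,k)$-relaxation satisfies*
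$$\alpha\le\frac k{2n}+O\Big(\Big(\frac{\log^8(Nn)}{n}\Big)^{1/17}\Big),$$
*even if faithfulness is required only for systems of inequations. Conversely, for $4\le k\le2n$ there is an $\alpha$-faithful $(6n^2,k)$-relaxation with $\alpha=k/(2n)-o(1)$.*

Both lower bounds begin with the standard factorization of the slack (see [15]). We add a constant block $A_0(x)=1$.

**Lemma 5** *If $\mathcal R(\mathcal I)\le c$, then there are matrices $B_l\succeq0$ with*
$$c-\mathrm{val}_{\mathcal I}(x)=\sum_{l=0}^N\operatorname{Tr}(A_l(x)B_l)\qquad\text{for all }x.$$

**Proof:** The smallest face of the product cone that contains $Q$ is itself a product of semidefinite cones, and $Q$ meets its relative interior. On this face strong duality holds, with attainment. It expresses $c-f_{\mathcal I}$ on $Q$ as a nonnegative constant plus inner products with semidefinite matrices. Extend these matrices by zero. △

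## 4 The Lower Bound

Theorem 1 follows from two statements. The first compares small blocks with the Sherali–Adams hierarchy, for any constraint satisfaction problem over $\mathbb Z_q$. If $\mathcal I$ has $m$ variables and $U\subseteq[n]$ has size $m$, we write $\mathcal I_U$ for the copy of $\mathcal I$ on the variables of $U$, taken in increasing order.

**Theorem 6** *Let $\mathcal I$ have $m\ge2d$ variables and constraints of arity at most $2d$, and let $\tilde E$ be a Sherali–Adams solution of level $2d$. If $n\ge1000q^7km^4$, then for every $(N,k)$-relaxation on $n$ variables there is a set $U$ with*
$$\mathcal R(\mathcal I_U)\ge\tilde E\,\mathrm{val}_{\mathcal I}-2(N+1)(k+1)2^{-d}.$$

The second supplies the instances. For $q=2$ it is due to Charikar, Makarychev, and Makarychev [5]. We follow their plan of rounding locally consistent vectors, and include a proof because we need the directed case mod 3.

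**Theorem 7** *Let $q\in\{2,3\}$ and $\epsilon>0$. There is a $\gamma\in(0,1]$ such that, for every large $m$, some digraph on $m$ vertices has the following properties.*

1. *Every $x\in\mathbb Z_q^m$ has $x_v-x_u\equiv1$ on at most a $1/q+\epsilon$ fraction of the arcs $(u,v)$, and $x_u\not\equiv x_v$ on at most a $1-1/q+\epsilon$ fraction.*
2. *In some Sherali–Adams solution of level $\lfloor m^\gamma\rfloor$, each arc has $x_v-x_u\equiv1$ with probability at least $1-\epsilon$.*

**Proof of Theorem 1:** We may assume $k\le n$. Apply Theorem 7 with $\epsilon/4$, and take $d=\lceil3\log Nn\rceil$ and $m=\lceil(2d)^{1/\gamma}\rceil$. Let $\beta$ be $2/3$, $1/3$, or $1/2$, according to the problem. An arc with $x_v-x_u\equiv1$ is also cut. So in each case the digraph gives an instance with $\mathrm{OPT}\le\beta+\epsilon/4$ and $\tilde E\,\mathrm{val}\ge1-\epsilon/4$.

If $n\ge1000q^7km^4$, Theorem 6 gives a copy with relaxed value at least $1-\epsilon/4-o(1)$, and the ratio is below $\beta+\epsilon$. Hence $k>n/(1000q^7m^4)$. △

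### 4.1 The switching lemma

We choose $U$ at random, as in [4], and show that on $U$ each block is nearly constant at the leaves of a shallow decision tree. The target form, a sum of conjunctions times functions with decaying Fourier coefficients, comes from the scalar arguments of [10, 14].

Fix $\eta>0$. For a matrix-valued function $A$, call a nonempty set $T$ *heavy* if $\max_x\|A_T(x)\|>\eta^{|T|}$. It is essential that the next bound is linear in $k$ for singletons. An entrywise argument would give $k^2$, and would limit Theorem 1 to blocks of order about $\sqrt n$.

**Lemma 8** *Let $d\ge2$ be an integer with $k\le2^d$. Let $A:\mathbb Z_q^n\to S_k^+$ satisfy $EA=I$ and $A(x)\preceq2^dI$ for all $x$. Then for each $j\ge1$ there are at most $b^j$ heavy sets of size $j$, where $b=120q^2dk/\eta^2$.*

**Proof:** Each entry $f$ of $A$ has $E|f|\le1$ and $|f|\le2^d$, so $\|f\|_{d/(d-1)}\le2$. By (1),
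$$\sum_{|T|=j}E\|A_T\|_F^2\le4k^2(qd)^j.$$
A heavy set contributes at least $q^{-j}\eta^{2j}$ to this sum. There are therefore at most $4k^2(q^2d/\eta^2)^j$ heavy sets of size $j$, which is at most $b^j$ when $j\ge2$.

Now suppose there are $r>0$ heavy singletons $\{i\}$. For each, choose a unit vector $w_i$ such that $g_i=w_i^TA_{\{i\}}w_i$ has $\max|g_i|>\eta$, and put $\xi_i=g_i/\max|g_i|$. The $\xi_i$ are independent, have mean zero, and satisfy
$$E[\xi_i\,w_i^TAw_i]=E[\xi_ig_i]\ge\eta/q.$$

Let $R=\sum_iw_iw_i^T$ and $u_i=R^{-1/2}w_i$, with the inverse taken on the range of $R$. Then $\sum_iu_iu_i^T$ is a projection, so $\sum_i|u_i|^2\le k$. The set $J$ of indices with $|u_i|^2\le2k/r$ thus has at least $r/2$ elements, and
$$\Big\|\sum_{i\in J}(u_iu_i^T)^2\Big\|\le\frac{2k}r.$$

Put $G=\sum_{i\in J}\xi_iu_iu_i^T$ and $a=\operatorname{Tr}(RA)$, so that $Ea=r$ and $a\le2^dr$. Using (4) and (2) with $p=d$, we get
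$$\frac{r\eta}{2q}\le E\operatorname{Tr}(R^{1/2}AR^{1/2}G)\le E[a\|G\|]\le r(2^dk)^{1/2d}\sqrt{4dk/r}\le4\sqrt{rdk}.$$
Hence $r\le64q^2dk/\eta^2\le b$. △

Write $A^U$ for the average of $A$ over the variables outside $U$.

**Lemma 9** *Let $d\ge2$, $k\le2^d$, $m\ge2d$, and $n\ge1000q^7km^4$. Let $A:\mathbb Z_q^n\to S_k^+$ satisfy $\delta I\preceq A(x)\preceq2^d\delta I$ for all $x$, where $\delta>0$. With probability at least $1-2^{-d}$ over a uniform $m$-set $U$, every Sherali–Adams solution of level $2d$ on $U$ has $\tilde EA^U\succeq-\delta I$.*

**Proof:** Take $\eta=1/(2q^2m)$. Then $b=480q^6dkm^2$, and so $n\ge4qbm$.

For a partial assignment $\sigma$, let $\Sigma_\sigma$ be the mean of $A$ given $\sigma$. Define
$$H^\sigma=\Sigma_\sigma^{-1/2}\,A|_\sigma\,\Sigma_\sigma^{-1/2},$$
a function of the unassigned variables. Since $\Sigma_\sigma\succeq\delta I$, Lemma 8 applies to every $H^\sigma$.

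Given $U$, grow a decision tree from the empty assignment. If $H^\sigma$ has a heavy set contained in $U$, query all variables of one such set. Otherwise make $\sigma$ a leaf.

To bound the depth, define a *chain* to be a sequence of disjoint sets $T_1,T_2,\dots$, with an assignment to each, such that every $T_i$ is heavy after the preceding assignments. Chains do not depend on $U$. For total size $r$ there are $2^{r-1}$ sequences of set sizes, and hence at most $2^{r-1}(qb)^r$ chains. Each lies in $U$ with probability at most $(m/n)^r$. So some leaf assigns more than $d$ variables with probability at most
$$\sum_{r>d}2^{r-1}(qbm/n)^r\le\sum_{r>d}2^{-r-1}\le2^{-d}.$$

Suppose no leaf does. Then there are at most $q^d$ leaves, and
$$A^U=\sum_{\text{leaves }\sigma}\Sigma_\sigma^{1/2}\;\mathbf 1_\sigma\Big(I+\sum_TH^\sigma_T\Big)\Sigma_\sigma^{1/2}.$$
Here $T$ ranges over the nonempty sets of unassigned variables in $U$, and $\|H_T^\sigma\|\le\eta^{|T|}$ pointwise.

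For $|T|\le d$, the function $\mathbf 1_\sigma(\eta^{|T|}I+H_T^\sigma)$ is positive semidefinite and depends on at most $2d$ variables. Moreover $\sum_T\eta^{|T|}\le1$ and $\tilde E\mathbf 1_\sigma\ge0$. It follows that
$$\tilde E\Big[\mathbf 1_\sigma\Big(I+\sum_{|T|\le d}H_T^\sigma\Big)\Big]\succeq0.$$

For $|T|>d$, note that $H_T^\sigma$ has at most $q^{|T|}$ Fourier coefficients, each of norm at most $\eta^{|T|}$. The absolute values of the Fourier coefficients of $\mathbf 1_\sigma$ sum to one. Therefore
$$\sum_{|T|>d}\big\|\tilde E[\mathbf 1_\sigma H_T^\sigma]\big\|\le\sum_{j>d}(mq\eta)^j\le(2q)^{-d}.$$
Finally $\|\Sigma_\sigma\|\le2^d\delta$. Summing over the leaves gives $\tilde EA^U\succeq-q^d\,2^d\delta\,(2q)^{-d}I=-\delta I$. △

**Proof of Theorem 6:** Put $\delta=(k+1)2^{-d}$. Since $\tilde E\,\mathrm{val}_{\mathcal I}\le1$, we may assume $2(N+1)\delta<1$. In particular $d\ge2$ and $k\le2^d$.

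We first rescale the blocks, in the manner of Briët, Dadush, and Pokutta [3]. Restrict block $l$ to the span of the ranges of the matrices $A_l(x)$, and discard it if this span is zero. Choose a matrix of largest determinant in $\operatorname{conv}\{A_l(x)\}$, and apply a congruence that turns it into $I$. First-order optimality gives $\operatorname{Tr}A_l(x)\le k$ for all $x$. Lemma 5 remains valid after these changes.

Each $A_l+\delta I$ now satisfies the hypotheses of Lemma 9. As $(N+1)2^{-d}<1$, there is one set $U$ with $\tilde EA_l^U\succeq-2\delta I$ for all $l$.

Let $c=\mathcal R(\mathcal I_U)$. We may assume $c\le1$. Take the matrices $B_l$ of Lemma 5. Then $\operatorname{Tr}(A_l(x)B_l)\le1$ for all $x$, and since $I\in\operatorname{conv}\{A_l(x)\}$ we get $\operatorname{Tr}B_l\le1$. Average the identity of Lemma 5 over the variables outside $U$ and apply $\tilde E$:
$$c-\tilde E\,\mathrm{val}_{\mathcal I}=\sum_l\operatorname{Tr}\big((\tilde EA_l^U)B_l\big)\ge-2\delta(N+1).\qquad\triangle$$

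### 4.2 The instances

**Proof of Theorem 7:** Let $\Delta=\lceil4/\epsilon^2\rceil$, and choose $\Delta m$ arcs independently and uniformly from $[m]^2$. For fixed $x$ and $q\le3$, a random arc has $x_v-x_u\equiv1$ with probability at most $1/q$, and $x_u\not\equiv x_v$ with probability at most $1-1/q$. By Hoeffding's inequality and a union bound, property 1 holds with $\epsilon/2$ with probability $1-o(1)$.

The underlying multigraph has at most $(2\Delta)^j$ cycles of length $j$ in expectation. Put $\ell=\lfloor\frac14\log_{2\Delta}m\rfloor$. For some outcome, deleting $O(\sqrt m)$ arcs leaves a digraph with property 1 whose underlying graph has girth greater than $2\ell$.

Give a step along an arc the weight $\zeta$, and a step against it the weight $\bar\zeta$. The weight of a walk is the product of the weights of its steps. Let $\lambda\in(0,1)$ be a constant, to be fixed below. If $u$ and $v$ are at distance $j\le\ell$, let $Y_{uv}$ be $\lambda^j$ times the weight of the unique shortest path from $u$ to $v$. Otherwise let $Y_{uv}=0$. Choose $\gamma$ so that $h=m^{2\gamma}\ell$ is at most $\lambda^{-\ell/4}$ for large $m$.

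We claim that $Y'=\lambda Y+(1-\lambda)I$ has $Y'[T]\succeq0$ whenever $|T|\le m^\gamma$. Consider the subgraph formed by $T$ and the paths of length at most $\ell$ between its elements. It has at most $h$ vertices. Let $D$ be its diagonal matrix of degrees. Let $W_j$ be the Hermitian matrix whose $(u,v)$ entry sums the weights of its non-backtracking walks of length $j$ from $u$ to $v$.

By the girth condition, at most $h$ such walks of a given length $j\le\ell$ start at any vertex. For $j>\ell$ it follows that
$$\|W_j\|\le h^{\lceil j/\ell\rceil}\le h^{2j/\ell}\le\lambda^{-j/2}.$$
Thus $F(z)=\sum_{j\ge0}z^jW_j$ converges uniformly on $[0,\lambda]$. The recurrences $W_1^2=W_2+D$ and $W_jW_1=W_{j+1}+W_{j-1}(D-I)$, for $j\ge2$, give
$$F(z)\big(I-zW_1+z^2(D-I)\big)=(1-z^2)I.$$
So $F(z)$ is Hermitian and invertible throughout $[0,\lambda]$. Since $F(0)=I$, we get $F(\lambda)\succ0$. The matrix $F(\lambda)[T]$ differs from $Y[T]$ in norm by at most $\sum_{j>\ell}\lambda^{j/2}$. This is below $1-\lambda$ for large $m$, which proves the claim.

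For each such $T$, draw circularly symmetric complex Gaussians $(g_u)_{u\in T}$ with $E[\bar g_ug_v]=Y'_{uv}$. Round them as in [9], setting $x_u=\lfloor q\arg(g_u)/2\pi\rfloor$. These distributions are consistent. On an arc $(u,v)$ we have $g_v=\zeta(\lambda^2g_u+\sqrt{1-\lambda^4}\,g')$, with $g'$ an independent standard complex Gaussian. The probability that $x_v-x_u\equiv1$ depends only on $\lambda$ and $q$, and tends to one as $\lambda\to1$. Fix $\lambda$ so that it is at least $1-\epsilon$. △

## 5 The Construction and its Analysis

### 5.1 The construction

We keep the objective and the linear constraints (5), but we require $Y[T]\succeq0$ only for certain sets $T$ of size at most $\kappa=\lfloor k/2\rfloor$. Each requirement is a real block $\mathcal T(Y[T])$ of order at most $k$. Assume $2\le\kappa\le n$. We use two families of sets.

For the *first family*, let $n'$ be the least prime that is at least $n$. For residues $a\ne0$ and $b$ modulo $n'$, take
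$$T_{a,b}=\{i\in[n]:(ai+b)\bmod n'<\kappa\}.$$
There are at most $4n^2$ such sets. A random one contains a given element with probability $\kappa/n'$, and a given pair with probability $\kappa(\kappa-1)/(n'(n'-1))$. Padding the matrices $Y[T_{a,b}]$ with zeros and averaging them, as in [2], gives
$$I+\frac{\kappa-1}{n'-1}(Y-I)\succeq0. \tag{6}$$

For the *second family*, fix $s\le\kappa$. Split $[n]$ into groups of size $\lfloor\kappa/s\rfloor$, the last possibly smaller, and take all unions of $s$ groups. There are at most $3sn/\kappa$ groups, and hence at most $(9n/\kappa)^s$ unions. These constraints make every principal submatrix of order $s$ positive semidefinite.

### 5.2 The analysis

Together, the two families force $Y$ to be entrywise close to a positive semidefinite matrix. The idea of propagating correlations along walks by local constraints is due to O'Donnell and Schramm [19].

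**Lemma 10** *Let $t\ge2$ and $5\le s\le n$. Let $Y$ be Hermitian with unit diagonal. Suppose that $Y+tI\succeq0$, and that $Y[T]\succeq0$ whenever $|T|\le s$. Then some $Y'\succeq0$ has $\max_{u,v}|Y'_{uv}-Y_{uv}|=O(\log t/\log s)$.*

**Proof:** By separation, it suffices to prove $\operatorname{Tr}(ZY)\ge-O(\log t/\log s)$ for every $Z\succeq0$ with $\sum_{u,v}|Z_{uv}|=1$. Let $\pi_u=\sum_v|Z_{uv}|$, discard the indices with $\pi_u=0$, and put
$$\Pi=\operatorname{diag}(\pi_u),\qquad K=\tfrac12(I-\Pi^{-1}Z),\qquad \mu_j=\operatorname{Tr}(\Pi K^jY).$$
The rows of $K$, and hence of its powers, have $\ell_1$ norm at most one. Also $K^*\Pi=\Pi K$, and the eigenvalues of $K$ lie in $[0,\frac12]$. Consequently $0\preceq\Pi K^j\preceq2^{-j}\Pi$, and
$$\mu_j\le\operatorname{Tr}\big(\Pi K^j(Y+tI)\big)\le2^{-j}(1+t). \tag{7}$$

Let $c$ be row $u$ of $K^j$, and put $b=s-1$. The vector $c$ is the mean of a random vector with at most one nonzero entry, of modulus at most one. Let $\hat c$ be the average of $b$ independent copies of that vector. The submatrix of $Y$ on $\{u\}\cup\operatorname{supp}\hat c$ is positive semidefinite, so $|(\hat cY)_u|^2\le\hat cY\hat c^*$. Taking expectations and using $|Y_{vw}|\le1$, we obtain
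$$|(cY)_u|^2\le(1-1/b)\,cYc^*+1/b\le cYc^*+2/b.$$
When $u$ is drawn from $\pi$, the means of $(cY)_u$ and $cYc^*$ are $\mu_j$ and $\mu_{2j}$. Hence
$$\mu_j^2\le\mu_{2j}+2/b. \tag{8}$$

We have $-\operatorname{Tr}(ZY)=2\mu_1-1\le1$, so we may assume $\frac12\le\mu_1\le1$. By induction, (8) gives $\mu_j\ge\mu_1^j-2(j-1)/b$ when $j$ is a power of two. Take the largest such $j$ with $4^j\le b$, so that $j=\Omega(\log s)$. Then (7) yields
$$(2\mu_1)^j\le1+t+2^{j+1}j/b\le t+2.$$
Thus $2\mu_1-1\le\min\{1,(t+2)^{1/j}-1\}=O(\log t/\log s)$. △

**Proof of Theorem 2:** If $2n/k>(\log N)^{1/4}$, the constraints (5) alone give a value of at most one, and the theorem holds with $C=4$.

Otherwise, use both families with $s=\lfloor\sqrt{\log N}\rfloor$. Since $N\le2^n$, we have $s\le\kappa$. The number of blocks is at most $6n^2+(9n/\kappa)^s$, which is at most $N$ for large $n$.

Let $Y$ be feasible. By (6), Lemma 10 applies with $t=(n'-1)/(\kappa-1)=O(n/k)$. It gives $Y'\succeq0$ within entrywise distance
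$$\delta=O\big(\log(2n/k)/\log\log N\big)$$
of $Y$. Raise the diagonal entries of $Y'$ to $1+2\delta$ and divide the matrix by $1+2\delta$. The result is positive semidefinite, satisfies (5), and is within $3\delta$ of $Y$ in every entry. The objective at $Y$ is therefore at most $\mathrm{CSDP}(\mathcal I)+2\delta$. △

## 6 Complex versus Real Blocks

In this section we identify assignments with vectors $y\in R_3^n$. As in [6, 20], we compare Fourier coefficients of degree two on the two sides of a factorization. For a matrix-valued $A$, let $\hat A_{ij}$ be the coefficient of $y_i\bar y_j$, and put
$$W(A)=\sum_{i\ne j}\|\hat A_{ij}\|_F^2.$$
We need a bound on $W(A)$ with the right leading constant. The factor $\frac12$ below is where it matters that the blocks are real.

**Lemma 11** *Let $A:R_3^n\to S_k^+$ have mean $\Sigma$, and suppose that $\operatorname{Tr}A(y)\le H\operatorname{Tr}\Sigma$ for all $y$. For every $\theta\ge1$ and integer $p\ge1$, we have $W(A)\le\Gamma\operatorname{Tr}\Sigma^2$, where*
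$$\Gamma=\frac{k+\theta}2\,(2\theta Hk)^{1/p}\,(1+12p\,\theta^{-1/8})^2.$$

We first deduce the theorem.

**Proof of Theorem 4:** For the construction, use (5) and the first family of Section 5.1. If $Y$ is feasible, then the matrix in (6) is feasible for the complex program. The relaxation is thus $\alpha$-faithful with $\alpha=(\kappa-1)/(n'-1)=k/(2n)-o(1)$.

For the lower bound, put $D=\log Nn$ and $\epsilon=(D^8/n)^{1/17}$. We may assume $\epsilon\le1$ and $k\le2n$. For $v\in R_3^n$, let $\mathcal I_v$ consist of the inequations $y_i\bar y_j\ne v_i\bar v_j$ for all $i<j$, with equal weights. The objective of the complex program is
$$\frac23+\frac{2(n-v^*Yv)}{3n(n-1)},$$
so $\mathrm{CSDP}(\mathcal I_v)\le\frac23+\frac2{3(n-1)}$. Faithfulness and Lemma 5 give, after scaling,
$$1+\frac\alpha n\sum_{i\ne j}y_i\bar y_j\,v_j\bar v_i=\sum_{l=0}^N\operatorname{Tr}\big(A_l(y)B_l(v)\big). \tag{9}$$

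We may assume that $A_l$ and $B_l$ have the same mean $\Sigma_l$, a positive diagonal matrix. To see this, drop the index and let $P=EA$ and $P'=EB$. Take a reduced singular value decomposition $P^{1/2}P'^{1/2}=V\Sigma V'^T$. Replace $A$ by $\Sigma^{1/2}V^TP^{-1/2}AP^{-1/2}V\Sigma^{1/2}$, with inverses taken on the range, and treat $B$ likewise with $P'$ and $V'$. This preserves $\operatorname{Tr}(AB)$ and does not increase the order.

Averaging (9) over one or both arguments now shows that
$$\sum_l\operatorname{Tr}\Sigma_l^2=1,\qquad \operatorname{Tr}(A_l(y)\Sigma_l)\le1,\qquad\operatorname{Tr}(B_l(v)\Sigma_l)\le1.$$

Let $\eta=1/(4(N+1)n^4)$. Consider the principal submatrix of $A_l$ on the indices where $\Sigma_l$ is at least $\eta$. If it is nonempty, its trace is at most $1/\eta$ and has mean at least $\eta$, so Lemma 11 applies to it with $H=\eta^{-2}$. Every other entry $(a,b)$ of $A_l$ has mean absolute value at most $\sqrt{(\Sigma_l)_{aa}(\Sigma_l)_{bb}}\le\sqrt\eta$. Hence
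$$W(A_l)\le\Gamma\operatorname{Tr}\Sigma_l^2+n^2k^2\eta,$$
and the same holds for $B_l$. Comparing coefficients in (9), we get
$$\alpha(n-1)=\sum_l\sum_{i\ne j}\operatorname{Tr}(\hat A_{l,ij}\hat B_{l,ji})\le\frac12\sum_l\big(W(A_l)+W(B_l)\big)\le\Gamma+1.$$

Take $\theta=\epsilon n$ and $p=\lceil D/\epsilon\rceil$. Then $p\,\theta^{-1/8}\le2\epsilon$ and $\log(2\theta Hk)=O(D)$. So $\Gamma\le k/2+O(\epsilon n)$, and $\alpha\le k/(2n)+O(\epsilon)$. △

Lemma 11 rests on the following moment bound.

**Lemma 12** *Let $M(y)=\sum_{i\ne j}L_{ij}y_i\bar y_j$ be a real symmetric $k\times k$ matrix for every $y\in R_3^n$. Suppose that $R=EM^2$ has $\operatorname{Tr}R\le1$ and $\|R\|\le\tau^2$, where $0<\tau\le1$. Then for integers $p\ge1$,*
$$E\|M\|^{2p}\le k\big(2^{-1/2}+8p\sqrt\tau\big)^{2p}.$$

**Proof:** The hypothesis gives $L_{ij}^T=L_{ij}$ and $L_{ji}=\bar L_{ij}$, so
$$R=\sum_{i\ne j}L_{ij}L_{ij}^*=\sum_{i\ne j}L_{ij}^*L_{ij}.$$
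Let $C$ be the Hermitian block matrix $(L_{ij})$, with zero diagonal blocks. Then $\|C\|_F\le1$, and the diagonal blocks of $C^2$ sum to $R$.

We begin by showing that
$$\|C\|^2\le\tfrac12+\tau^2. \tag{10}$$
Let $\psi=(\psi_1,\dots,\psi_n)$ be a unit eigenvector whose eigenvalue satisfies $\lambda^2>\frac12$. Put $P=\psi\psi^*$ and $X=\sum_i\psi_i\psi_i^*$. From $\lambda^2P\preceq C^2$ we get $\lambda^2X\preceq R$, so $\|X\|\le2\tau^2$.

Let $P'$ be obtained by transposing each block of $P$ in place. The blocks of $C$ are symmetric, so $\operatorname{Tr}(CP')=\operatorname{Tr}(CP)=\lambda$. On the other hand,
$$\operatorname{Tr}(PP')=\sum_{i,j}|\psi_i^T\psi_j|^2=\operatorname{Tr}(X\bar X)\le2\tau^2.$$
By Cauchy–Schwarz, $4\lambda^2\le\|P+P'\|_F^2\le2+4\tau^2$. This proves (10).

Next let $G=\sum_SG_S\chi_S$ be a $\mathbb C^k$-valued function of degree at most $d$, where $d\ge1$. We claim that
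$$|E[G^*MG]|\le\big(2^{-1/2}+4d\sqrt\tau\big)E|G|^2. \tag{11}$$
With $S'=S+e_i-e_j$, we have $E[G^*MG]=\sum_S\sum_{i\ne j}G_{S'}^*L_{ij}G_S$. We split the terms into three classes.

The first class has $i,j\in\operatorname{supp}S'$. By Cauchy–Schwarz its total is at most
$$\Big(d^2\sum_{S'}|G_{S'}|^2\Big)^{1/2}\Big(\sum_S\sum_{i\ne j}|L_{ij}G_S|^2\Big)^{1/2}\le d\tau\,E|G|^2$$
in absolute value. The second class consists of the other terms with $i,j\in\operatorname{supp}S$. It obeys the same bound, with $L_{ij}^*$ applied to $G_{S'}$.

In each remaining term, one of $i,j$ lies only in $\operatorname{supp}S$ and the other only in $\operatorname{supp}S'$. These terms sum to
$$\sum_V\ \sum_{\substack{i\ne j\\ i,j\notin\operatorname{supp}V}}\big(G_{V+e_i}^*L_{ij}G_{V+e_j}+G_{V-e_j}^*L_{ij}G_{V-e_i}\big). \tag{12}$$

Fix $1\le h\le d$, and index the coordinates of $\mathbb C^{2n}$ by the vectors $\pm e_i$. Define $\Psi\in(\mathbb C^{2n})^{\otimes h}\otimes\mathbb C^k$ by
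$$\Psi(f_1,\dots,f_h)=G_{f_1+\dots+f_h}/\sqrt{h!}$$
when the $f_a$ have distinct supports, and by zero otherwise. Then $|\Psi|^2=\sum_{|\operatorname{supp}S|=h}|G_S|^2$. The part of (12) with $|\operatorname{supp}V|=h-1$ equals $\Psi^*(C_1+\dots+C_h)\Psi$, where $C_a$ is $C\oplus\bar C$ acting on the $a$th factor and on $\mathbb C^k$.

For $a\ne b$, we compute on the three factors involved:
$$\|C_aC_b\|^2\le\operatorname{Tr}(C_a^2C_b^2)=\operatorname{Tr}\big((2R)^2\big)\le4\tau^2.$$
By (3) and (10), $\|C_1+\dots+C_h\|\le2^{-1/2}+\tau+(d-1)\sqrt{2\tau}$. Summing over $h$ and adding the first two classes proves (11).

Finally, take $d=2p$. By (11), multiplication by $M$, compressed to the functions of degree at most $2p$, is a Hermitian operator of norm at most $\Lambda=2^{-1/2}+8p\sqrt\tau$. For a fixed unit vector $w$, the functions $w,Mw,\dots,M^pw$ all lie in this space. Hence $E|M^pw|^2\le\Lambda^{2p}$. Summing over an orthonormal basis gives $E\operatorname{Tr}M^{2p}\le k\Lambda^{2p}$. △

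**Proof of Lemma 11:** Assume $W=W(A)>0$, and put $M_0=W^{-1/2}\sum_{i\ne j}\hat A_{ij}y_i\bar y_j$. This matrix is real and symmetric, and $E\operatorname{Tr}(AM_0)=\sqrt W$. The matrix $R_0=EM_0^2$ has trace one. Let
$$K=(I+\theta R_0)^{1/4},\qquad M=K^{-1}M_0K^{-1}.$$
Since $K\succeq I$, we have $EM^2\preceq K^{-1}R_0K^{-1}$. The right side has trace at most one, and norm at most $\max_{0\le r\le1}r/\sqrt{1+\theta r}\le\theta^{-1/2}$. So Lemma 12 applies with $\tau=\theta^{-1/4}$.

The function $a=\operatorname{Tr}(K^2A)$ satisfies
$$a\le\sqrt{1+\theta}\,H\operatorname{Tr}\Sigma\le2\theta H\cdot Ea,\qquad Ea\le\|K^2\|_F\|\Sigma\|_F=\sqrt{k+\theta}\,\|\Sigma\|_F.$$
By (4),
$$\sqrt W=E\operatorname{Tr}(KAK\,M)\le E[a\|M\|]\le\sqrt{k+\theta}\,\|\Sigma\|_F\,(2\theta Hk)^{1/2p}\big(2^{-1/2}+8p\,\theta^{-1/8}\big).$$
Squaring, and using $8\sqrt2\le12$, gives the lemma. △

## 7 Extensions

By applying $\mathcal T$, one sees that Theorem 1 also holds for complex blocks. Theorem 6 is not tied to equations mod 3. It transfers any Sherali–Adams gap of polynomial level, for a constraint satisfaction problem of fixed arity and alphabet, to blocks of order $n/(\log Nn)^{C}$ for a suitable constant $C$.

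Our lower bounds do not cover programs whose constraints are chosen after seeing the instance. For Theorem 4 this restriction is essential to the proof, since each $\mathcal I_v$ becomes MAX-3-CUT on the complete graph once its variables are shifted.

Two quantitative questions remain. The exponents $c$ and $C$ in Corollary 3 are far apart, and we do not know the right exponent as a function of the ratio. We also do not know whether the constant $2\alpha$ in Theorem 4 persists for all $N=2^{o(n)}$.
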